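\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{dfn}[theorem]{Definition}

\newcommand{\Go}{\mathsf{Go}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\Wipe}{\mathsf{Wipe}}
\newcommand{\Clean}{\mathsf{Clean}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\Ans}{\mathsf{Ans}}

\title{\bf Sharp thresholds for reaching approximate pure Nash equilibria\\ in congestion games of low degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In congestion games with linear latency functions and non-negative coefficients, polynomially many best-response moves suffice to reach a $(2+\epsilon)$-approximate pure Nash equilibrium, as Caragiannis, Fanelli, Gravin, and Skopalik showed. We prove that the factor $2$ is a sharp threshold. For every constant $\rho<2$, there are $n$-player games and initial states from which \emph{every} sequence of improvement moves that ends at a $\rho$-approximate equilibrium has length $2^{n^{\Omega(1)}}$. Computing a $\rho$-approximate equilibrium that is reachable from a given state is {\sf PSPACE}-complete. Both statements hold even in acyclic networks, and even if groups of players may move together whenever all their members gain. We also show that the threshold is exactly $6$ for quadratic latencies, $20$ for cubic latencies, and $\frac{3+\sqrt5}{2}$ for weighted players with linear latencies. In all four cases it equals the stretch of the potential function. For unweighted games of general degree $d$, we determine the threshold up to a factor polynomial in $d$.
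\end{abstract}

\section{Introduction}

The usual argument for pure Nash equilibria in congestion games is dynamic: players who keep improving their costs must eventually arrive at one. Since this may take exponentially long, the argument needs a quantitative replacement. How close to equilibrium can selfish moves bring a game in polynomially many steps?

Caragiannis, Fanelli, Gravin, and Skopalik \cite{CFGS11} proved that, for polynomial latencies of constant degree, they can bring it within a constant factor. The factor is the \emph{stretch} of the potential function, that is, the largest possible ratio between the potential of a nearly exact equilibrium and the minimum potential. It arises from the analysis of one particular schedule of moves, and they asked how it relates to the best possible guarantee. We show that, in four basic classes of games, no schedule of improvement moves does better, however much computation is spent on choosing it.

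\medskip\noindent{\bf Problem statement and related work.}
Each player of a congestion game \cite{R73} selects a set of resources and pays the sum of their latencies, which grow with the load. A state is a $\rho$-approximate equilibrium if no player can divide her cost by more than $\rho$ by changing her strategy. We ask for which constants $\rho$ every state is joined to a $\rho$-approximate equilibrium by a polynomially long sequence of improvement moves. Throughout, polynomial latencies have non-negative coefficients.

For exact equilibria the answer is negative. Computing one is {\sf PLS}-complete \cite{FPT04}, also with linear latencies \cite{ARV08}. Tight reductions in the sense of \cite{SY91} yield exponentially long shortest paths and {\sf PSPACE}-hardness of finding a reachable equilibrium. Skopalik and V\"ocking \cite{SV08} obtained {\sf PLS}-hardness for arbitrary approximation factors using very steep latencies. They also proved an exponential lower bound for approximate improvement dynamics with latencies of bounded jump. The hardness result was extended in \cite{CFGS11} to linear latencies with negative offsets. For cut games, Bhalgat et al.\ \cite{BCK10} showed that a direct use of the dynamics does not give a fully polynomial approximation scheme.

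On the positive side, $(1+\epsilon)$-improvements converge in polynomial time in symmetric games with bounded jumps \cite{CS11}. Without symmetry, the algorithm of \cite{CFGS11} achieves $2+\epsilon$ for linear latencies. With the stretch bounds of Feldotto et al.\ \cite{FGS14}, it achieves $6+\epsilon$, $20+\epsilon$, $111+\epsilon$, and $571+\epsilon$ for degrees two to five (see \cite[Table 1]{SR20}). For weighted games with linear latencies, best responses lead to a $(\frac{3+\sqrt5}{2}+\epsilon)$-approximate equilibrium in polynomial time \cite{CFGS15}. Skopalik and Ravindran Vijayalakshmi \cite{SR20} lowered the first three unweighted constants to $1.61$, $3.35$, and $8.60$. Their players respond to modified latencies, so the steps of their algorithm need not be improvement moves.

\medskip\noindent{\bf Our contribution.}
Our main result is part (b) of the following theorem. Part (a) is essentially due to \cite{CFGS11,CFGS15,FGS14}. A \emph{joint move} is a simultaneous deviation by any set of players that strictly lowers the cost of each of them.

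\begin{theorem}\label{thm:main}
Consider unweighted games of degree $1$, $2$, or $3$, or weighted games of degree $1$, and let $\theta$ be $2$, $6$, $20$, or $\frac{3+\sqrt5}{2}$, respectively. Let $\rho\ge1$ be a constant.
\begin{itemize}
\item[(a)] If $\rho>\theta$, a sequence of best-response moves from any given state to a $\rho$-approximate equilibrium can be found in polynomial time.
\item[(b)] If $\rho<\theta$, then for infinitely many $n$ there is an $n$-player game of polynomial size, with two strategies per player, and a state from which every sequence of improvement moves to a $\rho$-approximate equilibrium has length $2^{n^{\Omega(1)}}$. Computing a $\rho$-approximate equilibrium reachable from a given state is {\sf PSPACE}-complete. Both claims remain true if joint moves are allowed.
\end{itemize}
For unweighted linear games, part (b) also holds in directed acyclic networks, without the restriction to two strategies.
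\end{theorem}

The bound on the length is unconditional. Together with \cite{SR20}, it separates computation from dynamics: for $1.61<\rho<2$, a $\rho$-approximate equilibrium of a linear game can be computed in polynomial time, although selfish players may be unable to reach one in polynomially many moves.

For general $d$, let $\rho^*_d$ be the infimum of the factors $\rho$ for which polynomially long improvement sequences to a $\rho$-approximate equilibrium exist from all states of all unweighted games of degree $d$. Let $\theta_d$ be the stretch of this class, and let $\phi_d=(1+o(1))d/\ln d$ be the positive root of $(z+1)^d=z^{d+1}$. For $q\ge1$, define
\[
\lambda_d(q)=\max\left\{q(x+1)^d-x^{d+1}+(x-1)2^d+1:\ x\in\{1,2,\dots\},\ x^{d+1}<q(x+1)^d\right\}
\]
and $\lambda_d=\lambda_d(1)$. In particular, $\lambda_1=2$, $\lambda_2=6$, and $\lambda_3=20$.

\begin{theorem}\label{thm:degree}
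For every $d$, we have $\lambda_d\le\rho_d^*\le\theta_d$. All three quantities are $\phi_d^{\,d\pm O(1)}$. For every $\epsilon>0$, the degrees $d$ with $\rho^*_d<(1-\epsilon)\theta_d$ have natural density zero. For weighted games of degree $d$, the lower bound of $2^{n^{\Omega(1)}}$ moves holds for every constant $1\le\rho<\phi_d^{\,d+1}$.
\end{theorem}

Restricting the players to large improvements, which is what works in symmetric games, does not help.

\begin{theorem}\label{thm:q}
Let $q\ge1$ be a rational constant, and allow only moves that divide the mover's cost by more than $q$. There are unweighted linear games and initial states from which $2^{n^{\Omega(1)}}$ moves are needed to reach even a $(q+q^2/4)$-approximate equilibrium.
\end{theorem}

The key lemma of \cite{CFGS11} says that, above the stretch, players of small cost cannot set off a large reaction among players of large cost. We show how they can do so below it. Imagine a row of players, each paying almost $2$. Each has one alternative resource, which costs $2$ while her predecessor occupies it and $1$ after the predecessor has left. Nobody wants to move first, but once the first player moves the whole row must follow, like dominoes. The costs may grow geometrically along the row, so a very light player can force a very heavy one to move. Groups of heavy players, in turn, can set lighter rows up again. We use these two effects to build a computer whose answer does not depend on the order of moves.

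Several ingredients have precedents. Circuits with separated cost scales, triggers, and resets appear in \cite{SV08}, and a circuit gadget for polynomial latencies appears in \cite{CGGPW20}. Our rows resemble tight instances for the price of anarchy \cite{ADGMS11}, including the chains with geometric weights of \cite{CFKKM11}. Tolerating errors by bundling many copies of a wire goes back to von Neumann \cite{vN56}. The new step is a general reduction that turns such rows into a computer with no loss in the approximation factor.

\medskip\noindent{\bf Roadmap.}
Section~\ref{sec:prelim} fixes notation and states the upper bounds. Section~\ref{sec:construction} describes the construction and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:open} discusses what remains open. The appendices contain the deferred proofs and the embedding into networks.

\section{Definitions and preliminaries}\label{sec:prelim}

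A game has $n$ players and a set of resources. Player $u$ has a weight $w_u>0$ and a collection of strategies, each a set of resources. The game is \emph{unweighted} if all weights are $1$. A \emph{state} $S$ assigns a strategy $s_u$ to each player. The \emph{load} $n_e(S)$ is the total weight of the users of resource $e$, and the cost of $u$ is $c_u(S)=\sum_{e\in s_u}f_e(n_e(S))$. Multiplying this cost by $w_u$, as some authors do, changes none of the notions below. The game has \emph{degree} $d$ if every latency function $f_e$ is a polynomial of degree at most $d$ with non-negative coefficients. In a \emph{network} game, the resources are directed edges and a player's strategies are all paths from her source to her sink.

For $q\ge1$, a \emph{joint $q$-move} is a transition from $S$ to $S'\ne S$ such that $c_u(S')<c_u(S)/q$ for every player $u$ whose strategy changes. It is a \emph{$q$-move} if there is only one such player. Improvement moves are $1$-moves. A \emph{$\rho$-approximate equilibrium} is a state with no $\rho$-move. The parameters $d$, $q$, and $\rho$ are fixed constants. In the lower bounds we take $\rho$ to be rational, increasing it slightly if necessary.

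In an unweighted game, Rosenthal's potential $\Phi(S)=\sum_e\sum_{j=1}^{n_e(S)}f_e(j)$ changes under a unilateral deviation by exactly as much as the deviator's cost \cite{R73}. Weighted linear games have a potential as well (see \cite{CFGS15}). Let $\theta_d(q)$ be the least number such that $\Phi(S)\le\theta_d(q)\Phi(S^*)$ for every unweighted game of degree $d$, every $q$-approximate equilibrium $S$, and every state $S^*$. It is finite for $q$ close to $1$ \cite[Lemmas 2.3 and 2.4]{CFGS11}. The \emph{stretch} is $\theta_d=\lim_{q\downarrow1}\theta_d(q)$.

The next lemma is the main theorem of \cite{CFGS11}, adapted to an arbitrary initial state.

\begin{lemma}\label{lem:upper}
Let $\rho>\theta_d$. From every state of an unweighted game of degree $d$, a sequence of $O(n^{6d+4})$ best-response moves leads to a $\rho$-approximate equilibrium. It can be found with polynomially many best-response computations.
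\end{lemma}

We also need estimates of the stretch. Those in part (a) below are known \cite{CFGS11,FGS14}. Both lemmas are proved in Appendix~\ref{app:omitted}.

\begin{lemma}\label{lem:stretch}
(a) $\theta_1\le2$, $\theta_2\le6$, and $\theta_3\le20$.
(b) For large $d$, we have $\lambda_d\ge\phi_d^{\,d-3}$ and $\theta_d\le10\phi_d^{\,d+2}$.
(c) For every $\epsilon>0$, the degrees with $\lambda_d<(1-\epsilon)\theta_d$ have natural density zero.
\end{lemma}

\section{The construction}\label{sec:construction}

We first describe the rows of dominoes, which we call lines. We then describe an abstract system of switches that evaluates a quantified Boolean formula. Finally, we build each switch from lines.

\subsection{Lines}

A \emph{line} is a game with players $1,\dots,H$. Each player $i$ has two strategies, \emph{off} and \emph{on}, and a \emph{scale} $\sigma_i$. The players in some initial segment are the \emph{heads}, and player $H$ is the \emph{tail}. For now, the on strategy of a head is empty.

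The on strategy of a non-head $i$ consists of a single resource $r_i$. This resource otherwise occurs only in the off strategies of some earlier players, the \emph{blockers} of $i$. Its latency is $\sigma_i$ when $i$ uses it alone. We write $\beta_i$ for its latency when $i$ shares it with all her blockers. A non-head who has a head among her blockers is a \emph{neck}.

\begin{dfn}\label{def:lines}
A class of games \emph{has $(q,\rho)$-lines} if there are constants $\delta\in(0,1]$ and $\Lambda,W\ge1$ with the following property. For every integer $G\ge2$, one can construct, in time polynomial in $\log G$, a line in the class with $O(\log G)$ players and weights in $[1,W]$ such that:
\begin{itemize}
\item[(L1)] A non-head $i$ pays at least $(\rho+\delta)\sigma_i$ in every state in which she is off. She pays at most $q\beta_i-\delta\sigma_i$ when everybody is off.
\item[(L2)] Every player $i$ pays at most $\Lambda\sigma_i$ in every state.
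\item[(L3)] All scales lie in $[1,\Lambda G]$. Heads have scale $1$ and necks have scale at most $\Lambda$. The tail is neither a head nor a neck and has scale at least $G$.
\end{itemize}
\end{dfn}

The first half of (L1) covers all states because players further down the line may move out of turn.

\begin{lemma}\label{lem:lines}
Unweighted games of degree $d$ have $(q,\rho)$-lines whenever $1\le\rho<\lambda_d(q)$.
\end{lemma}

\begin{proof}
Let $x$ attain the maximum in the definition of $\lambda_d(q)$, and put $\Delta=x^{d+1}-(x-1)2^d-1$. Choose rationals $\delta\in(0,1]$ and $\gamma>1$ with
\[
\gamma^x x^{d+1}\le q(x+1)^d-\delta
\qquad\text{and}\qquad
q(x+1)^d-\delta-\gamma^x\Delta\ge\rho+\delta .
\]
The heads are $1,\dots,x$. A player $i>x$ has scale $\sigma_i=\gamma^{i-x}$ and blockers $i-x,\dots,i-1$, and $r_i$ has latency function $\sigma_iz^d$. Let $H$ be the least integer above $2x$ with $\sigma_H\ge G$.

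The off strategy of a non-head $i$ contains those of $r_{i+1},\dots,r_{i+x}$ that exist. Each has load $x$ when everybody is off. Add to this strategy a private resource of constant latency that brings her cost in that state to exactly $(q(x+1)^d-\delta)\sigma_i=q\beta_i-\delta\sigma_i$. By the first inequality above, the constant is non-negative.

Now take any state in which $i$ is off. If $r_{i+j}$ has load $1$, then player $i+j$ is off. She then shares each of $r_{i+j+1},\dots,r_{i+x}$ with $i$. So at most one of the resources that $i$ blocks has load $1$, and the others have load at least $2$. Compared with the all-off state, $i$ therefore saves at most
\[
\gamma^x\sigma_i\left((x^d-1)+(x-1)(x^d-2^d)\right)=\gamma^x\Delta\sigma_i .
\]
The second inequality above gives (L1). Properties (L2) and (L3) hold for a large enough constant $\Lambda$.
\end{proof}

The weighted counterpart is proved in Appendix~\ref{app:omitted}.

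\begin{lemma}\label{lem:wlines}
Weighted games of degree $d$ have $(1,\rho)$-lines whenever $1\le\rho<\phi_d^{\,d+1}$.
\end{lemma}

\subsection{Switch systems}

A \emph{switch system} consists of switches $1,\dots,m$. A \emph{literal} is a switch or its negation. Every switch has
\begin{itemize}
\item a \emph{guard}, which is a disjunction of one, two, or three \emph{terms}, each a conjunction of literals of earlier switches;
\item a \emph{control}, which is a conjunction of literals of later switches.
\end{itemize}
Conjunctions may be empty, and they mention no switch twice. A switch has \emph{status} $0$, $1$, or $*$, where $*$ means that it is in transit. The literals of a switch of status $0$ or $1$ have their usual truth values. Those of a switch of status $*$ are neither true nor false. A conjunction is true if all its literals are true, and false if one of them is false.

A \emph{run} is a sequence of status vectors, at times $0,\dots,T$, that starts with all statuses $0$ and obeys two rules.
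\begin{itemize}
\item[(R1)] If a switch has status $0$ at time $t-1$ but not at time $t$, then at time $t$ a term of its guard is true and its control is not false.
\item[(R2)] If a switch has status $1$ and a true control at time $t-1$, then it has status $1$ at time $t$.
\end{itemize}
A vector $b\in\{0,1\}^m$ is \emph{stable} if the following hold for every switch $s$, with literals evaluated at $b$.
\begin{itemize}
\item[(S1)] If the control of $s$ is false, then $b_s=0$.
\item[(S2)] Suppose that the control of $s$ is true and that, in some term of its guard, all positive literals are true and all negated switches have false controls. Then $b_s=1$.
\end{itemize}
Runs will describe sequences of moves, and stable vectors will describe approximate equilibria.

Consider a quantified Boolean formula $Q_kx_k\cdots Q_1x_1\,\chi(x_1,\dots,x_k)$. Deciding its truth is {\sf PSPACE}-complete \cite{SM73}. Write $V_j(x_{j+1},\dots,x_k)$ for the value of $Q_jx_j\cdots Q_1x_1\,\chi$. We also regard $Q_j$ as a binary operation, namely OR for $\exists$ and AND for $\forall$.

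We define nested lists of switches $\Sigma_0,\dots,\Sigma_k$. The system is $\Sigma_k$, in the order listed. For $j\ge1$, let
\[
\Sigma_j=\left(\Go_j,\ \Val_j^0,\ \Val_j^1,\ \Sigma_{j-1},\ \Rec_j^0,\ \Rec_j^1,\ \Wipe_j,\ \Clean_j,\ \Next_j,\ \Ans_j^0,\ \Ans_j^1\right).
\]
The switch $\Val_j^v$ stands for the statement $x_j=v$. The list $\Sigma_0$ consists of $\Go_0$ followed by the gates, in topological order, of a monotone circuit of fan-in two whose inputs are the $\Val_j^v$. Its two output gates $\Ans_0^1$ and $\Ans_0^0$ compute $\chi$ and $\neg\chi$. The guard of a gate is the AND or OR of its inputs, and its control is empty. The switch $\Go_k$ has one empty term and an empty control. For $1\le j\le k$, the remaining switches are given in the table.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Switch & Guard & Control\\ \hline\hline
$\Val_j^0$ & the empty term & $\neg\Rec_j^0\wedge\neg\Rec_j^1$\\
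$\Val_j^1$ & the empty term & $\Next_j$\\
$\Go_{j-1}$ & $\Val_j^0\vee\Val_j^1$ & empty\\
$\Rec_j^v$ & $\Val_j^0\wedge\Ans_{j-1}^v$ & empty\\
$\Wipe_j$ & $(\Rec_j^0\wedge\neg\Val_j^0)\vee(\Rec_j^1\wedge\neg\Val_j^0)$ & $\neg\Clean_j$\\
$\Clean_j$ & $\Wipe_j\wedge\bigwedge_{s\in\Sigma_{j-1}}\neg s$ & empty\\
$\Next_j$ & $\Clean_j\wedge\neg\Wipe_j$ & empty\\
$\Ans_j^v$ & $\bigvee_{Q_j(v_0,v_1)=v}\left(\Rec_j^{v_0}\wedge\Val_j^1\wedge\Ans_{j-1}^{v_1}\right)$ & empty\\ \hline
\end{tabular}
\end{center}

Finally, we make two additions. For every $j\ge0$, we add the literal $\Go_j$ to every term of every other switch of $\Sigma_j$. For every $j\ge1$, we add $\neg\Wipe_j$ to the control of every switch of $\Sigma_{j-1}$.

The intended behavior of level $j$ is to run $\Sigma_{j-1}$ with $x_j=0$, record the answer, wipe $\Sigma_{j-1}$, confirm that it is clean, and run it again with $x_j=1$.

\subsection{The game}

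Suppose that we have $(q,\rho)$-lines and a system of $m$ switches. We may assume that $m$ exceeds any fixed constant, by adding dummy variables to the formula. Put $\Gamma=4^m$ and $\eta=\delta/(8\rho)$.

For switch $s$, take the line with $G=\Gamma^{2s}$ and multiply its latencies and scales by $\Gamma^{-s}$. Its scales now lie in $[\Gamma^{-s},\Lambda\Gamma^s]$. Its heads have scale $\Gamma^{-s}$, its necks at most $\Lambda\Gamma^{-s}$, and its tail at least $\Gamma^s$. Thus a later switch has much lighter heads and a much heavier tail. The light heads will let it observe earlier switches without disturbing them, and the heavy tail will let it reset them.

Let $M=O(m^3)$ be the total number of players in these $m$ lines. Define
\[
K=\rho(MW^d+3),\qquad C=\lceil\Lambda+K+1\rceil,\qquad C'=\lceil\rho CW(C+1)/\eta\rceil ,
\]
and let $N$ be the least multiple of $6$ that exceeds $C'+\rho CmW(C'+1)/\eta$. Note that $C<C'\le N/3$.

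The game contains $N$ disjoint copies of each of the $m$ lines. So it has $n=NM$ players, a number polynomial in $m$. The $N$ copies of one player form a \emph{group}. Each line of a switch is assigned one term of the guard, with equally many lines per term.

The lines communicate through additional resources of a single kind. Let $a$ be on or off. To let a strategy of player $u$ \emph{watch} a group in position $a$ with coefficient $\alpha$, we create a resource of latency $\alpha\sigma_uz^d$. We add it to that strategy of $u$ and to strategy $a$ of every member of the group. We call $u$ its \emph{owner} and the members of the group its \emph{informants}. An informant who currently uses the resource is an \emph{offender}. For every switch $s$ we add the following.

\begin{enumerate}
\item {\bf Guard.} Each head $u$ gets private resources of constant latency $K\sigma_u$ in her off strategy and $2\sigma_u$ in her on strategy. For each positive literal $s'$ of the term assigned to her line, her on strategy watches every non-head group of $s'$ in position off. For each literal $\neg s'$ of that term, it watches every group of $s'$ in position on. The coefficient is $1$.
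\item {\bf Control.} For each literal $s'$ or $\neg s'$ of the control of $s$, the on strategy of every player of $s$ watches the tails of $s'$, in position off or on, respectively. The coefficient is $\frac{\eta}{m}(W(C'+1))^{-d}$.
\item {\bf Feedback.} The off strategy of every neck of $s$ watches the tails of $s$ in position on. The coefficient is $\eta(W(C+1))^{-d}$.
\end{enumerate}

The \emph{guard cost}, \emph{control cost}, and \emph{feedback cost} of a player are the amounts she pays on the resources of the respective type that she owns. They do not include the private constants. In the initial state $S^0$, everybody is off.

\section{Analysis of the construction}\label{sec:analysis}

All our lower bounds come from the following statement.

\begin{theorem}\label{thm:reduction}
Suppose that the unweighted (or the weighted) games of degree $d$ have $(q,\rho)$-lines, where $q,\rho\ge1$. Given a quantified Boolean formula with $k$ variables, one can construct in polynomial time a game of that class, with two strategies per player, and a state $S^0$ with the following property. Every sequence of joint $q$-moves from $S^0$ to a $\rho$-approximate equilibrium has at least $2^k$ steps, and the value of the formula can be read from its last state in polynomial time.
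\end{theorem}

The proof has two parts. Lemmas~\ref{lem:run} and~\ref{lem:stable} show that sequences of moves give runs and that approximate equilibria give stable vectors. Lemmas~\ref{lem:answer} and~\ref{lem:slow} show that a stable vector contains an answer, and that a run can produce only the correct answer, and only slowly. We start with some estimates of costs.

\begin{claim}\label{cl:costs}
The following hold for every player $u$ in every state.
\begin{itemize}
\item[(i)] She pays at most $\eta\sigma_u$ in total as an informant.
\item[(ii)] If she is on, her control cost is at most $\eta\sigma_u$ when each of her control resources has at most $C'$ offenders. It exceeds $\rho C\sigma_u$ when one of them has at least $N-C'$.
\item[(iii)] If she is a neck and is off, her feedback cost is at most $\eta\sigma_u$ when at most $C$ tails of her switch are on. It exceeds $\rho C\sigma_u$ when at least $C'$ are on.
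\item[(iv)] If she is a head and is on, and her guard resources have $t$ offenders in total, then her guard cost is at least $t\sigma_u$. It is at most $MW^d\sigma_u$ when $t=0$.
\item[(v)] If she is off or is not a head, and her control and feedback costs are each at most $\eta\sigma_u$, then she pays at most $C\sigma_u$.
\end{itemize}
\end{claim}

\begin{proof}
The owner of any resource for which $u$ is an informant has scale at most $\Lambda\sigma_u/\Gamma$. Indeed, for a guard resource the owner is a head of a later switch. For a control resource, $u$ is a tail and the owner belongs to an earlier switch. For a feedback resource, $u$ is a tail and the owner is a neck of the same switch. Each player watches each group at most once, and all coefficients are at most $1$. So $u$ pays at most $n(nW)^d\Lambda\sigma_u/\Gamma$ as an informant. This proves (i) for large $m$.

A resource used by its owner and $t$ offenders has load between $t+1$ and $W(t+1)$. A player owns at most $m$ control resources and at most $M$ guard resources. Parts (ii)--(iv) follow from the choice of $C'$ and $N$, using $z^d\ge z$ for $z\ge1$. In (v), by (L2) and (i), the cost is at most $(\Lambda+K+3\eta)\sigma_u\le C\sigma_u$.
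\end{proof}

Call a line \emph{empty} if all its players are off, and \emph{full} if all its non-heads are on. In a state of the game, give a switch status $0$ if at least $N-C$ of its lines are empty, status $1$ if at least $N-C$ are full, and status $*$ otherwise. A true literal of a control then has at most $C$ offending tails, and a false one has at least $N-C$.

\begin{lemma}\label{lem:run}
Along any sequence of joint $q$-moves from $S^0$, the statuses form a run.
\end{lemma}

\begin{proof}
All statuses are $0$ in $S^0$. Consider a step from $S$ to $S'$.

For (R1), let $s$ have status $0$ in $S$ but not in $S'$. Some line of $s$ is empty in $S$ and not in $S'$. Let $u$ be its first player who is on in $S'$. At most $C$ tails of $s$ are on in $S$, so her feedback cost there is at most $\eta\sigma_u$.

If $u$ is not a head, (L1) gives $c_u(S)\le q\beta_u-\delta\sigma_u+2\eta\sigma_u\le q\beta_u$. All her blockers are off in $S'$, so $c_u(S')\ge\beta_u$. This is impossible in a joint $q$-move. Hence $u$ is a head, and $c_u(S')<c_u(S)\le C\sigma_u$ by Claim~\ref{cl:costs}(v). By part (iv) of the claim, her guard resources have fewer than $C$ offenders in $S'$. So every literal of her term is true in $S'$. By part (ii), no literal of the control is false in $S'$.

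For (R2), let $s$ have status $1$ and a true control in $S$, and consider any of its full lines. A player $u$ of this line who is neither a head nor a neck has all her blockers on. She pays at most $(1+2\eta)\sigma_u$ in $S$, and would pay at least $(\rho+\delta)\sigma_u$ in any state in which she is off. So she stays on. In particular, at least $N-C\ge C'$ tails of $s$ are on in $S'$. A neck $u$ of the line pays at most $C\sigma_u$ in $S$, and would pay more than $\rho C\sigma_u$ if she were off in $S'$. So she stays on too. Every full line of $s$ therefore remains full.
\end{proof}

The feedback resources also prevent a switch from stopping halfway.

\begin{lemma}\label{lem:stable}
Consider a $\rho$-approximate equilibrium. Set $b_s=1$ if all lines of $s$ are full, and $b_s=0$ otherwise. Then $b$ is stable.
\end{lemma}

\begin{proof}
In this proof, literals are evaluated at $b$. We first show, by downward induction on $s$, that
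\begin{equation}\label{eq:bistable}
b_s=1,\quad\text{or fewer than $C'$ tails of $s$ are on.}
\end{equation}
Assume this for all later switches. A true literal in the control of $s$ then has fewer than $C'$ offending tails, and a false one has more than $N-C'$.

Suppose that the control is false. Any player $u$ of $s$ who is on pays more than $\rho C\sigma_u$. Unless she is a neck, she can pay at most $C\sigma_u$ by going off. So all non-necks, including the tails, are off. By Claim~\ref{cl:costs}(iii), the same argument now applies to the necks. Thus \emph{all players of $s$ are off}, which gives \eqref{eq:bistable} and (S1).

Suppose that the control is true. A non-head $u$ whose blockers are all on can pay at most $(1+2\eta)\sigma_u$ by being on. Since $\rho(1+2\eta)<\rho+\delta$, she is on by (L1). If at least $C'$ tails are on, then every neck is on, by Claim~\ref{cl:costs}(iii) and (v). Induction along each line then shows that all lines are full. This proves \eqref{eq:bistable}.

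Now let $s$ and one of its terms satisfy the hypothesis of (S2). All lines of the switches that occur positively in the term are full. All lines of the negated switches are empty, as shown above. So a head $u$ with this term has no offenders on her guard resources. Being on costs her at most $(MW^d+2+2\eta)\sigma_u<K\sigma_u/\rho$, while being off costs at least $K\sigma_u$. Hence she is on. By the previous paragraph, all lines with this term are full. There are at least $N/3\ge C'$ of them, and \eqref{eq:bistable} gives $b_s=1$.
\end{proof}

The next two lemmas concern only the switch system of the formula.

\begin{lemma}\label{lem:answer}
In every stable vector, $\Ans_k^0$ or $\Ans_k^1$ has value $1$.
\end{lemma}

\begin{proof}
We identify switches with their values. Call level $j$ \emph{enabled} if $\Go_i=1$ for all $i\ge j$ and, for all $i>j$, we have $\Wipe_i=0$ and at least one of $\Val_i^0,\Val_i^1$ is $1$. Level $k$ is enabled by (S2). We show by induction on $j$ that an enabled level $j$ has $\Ans_j^v=1$ for some $v$.

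For $j=0$, choose $x$ with $\Val_i^{x_i}=1$ for all $i$. By (S2), every gate that is true under $x$ has value $1$. This includes $\Ans_0^{\chi(x)}$.

Let $j\ge1$. The added literals $\Go_i$ ($i\ge j$) and $\neg\Wipe_i$ ($i>j$) are true and can be ignored. If $\Wipe_j=1$, then all switches of $\Sigma_{j-1}$ have false controls. This gives $\Clean_j=1$ by (S2), and then $\Wipe_j=0$ by (S1). Therefore $\Wipe_j=0$. It follows that, if one of $\Val_j^0,\Val_j^1$ is $1$, then $\Go_{j-1}=1$, level $j-1$ is enabled, and some $\Ans_{j-1}^v$ is $1$.

If both $\Rec_j^0$ and $\Rec_j^1$ were $0$, we would get $\Val_j^0=1$, then $\Ans_{j-1}^v=1$ for some $v$, and then $\Rec_j^v=1$. So some $\Rec_j^{v_0}$ is $1$, and the control of $\Val_j^0$ is false. If $\Clean_j$ were $0$, (S2) would now give $\Wipe_j=1$. So $\Clean_j=1$, and the control of $\Wipe_j$ is false. By (S2), $\Next_j=1$ and then $\Val_j^1=1$. Hence some $\Ans_{j-1}^{v_1}$ is $1$, and $\Ans_j^{Q_j(v_0,v_1)}=1$.
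\end{proof}

\begin{lemma}\label{lem:slow}
Consider a run, a level $j$, an assignment $x=(x_{j+1},\dots,x_k)$, and times $t_0\le t_1$. Suppose that all switches of $\Sigma_j$ have status $0$ at time $t_0$. Suppose also that, for all $i>j$, the switches $\Wipe_i$ and $\Val_i^{1-x_i}$ have status $0$ at times $t_0+1,\dots,t_1$. If $\Ans_j^v$ has non-zero status at time $t_1$, then $v=V_j(x)$ and $t_1\ge t_0+2^j$.
\end{lemma}

\begin{proof}
We use induction on $j$. For $j=0$, every term of a gate that is false under $x$ contains an input that is false under $x$. By (R1) and induction along the circuit, all such gates keep status $0$. So $v=\chi(x)$, and clearly $t_1>t_0$.

Let $j\ge1$. All times below lie in $[t_0,t_1]$. We may assume that $t_1$ is the first time at which $\Ans_j^v$ is non-zero. By (R1), there are $v_0,v_1$ with $Q_j(v_0,v_1)=v$ such that $\Rec_j^{v_0}$, $\Val_j^1$, and $\Ans_{j-1}^{v_1}$ have status $1$ at time $t_1$.

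Let $\tau_W$, $\tau_C$, and $\tau_N$ be the first times at which $\Wipe_j$, $\Clean_j$, and $\Next_j$ are non-zero. Applying (R1) to $\Val_j^1$, $\Next_j$, and $\Clean_j$ in turn shows that these times exist and that $t_0<\tau_W\le\tau_C\le\tau_N\le t_1$. We note three facts.
\begin{enumerate}
\item \emph{Before $\tau_N$, the status of $\Val_j^1$ is $0$}, since its control is false.
\item \emph{From $\tau_W$ on, the status of $\Val_j^0$ is $0$.} At time $\tau_W$ it is $0$, and one of $\Rec_j^0,\Rec_j^1$ has status $1$. The latter switch has a true control and keeps status $1$ by (R2). So the control of $\Val_j^0$ stays false.
\item \emph{From $\tau_N$ on, the status of $\Wipe_j$ is $0$.} At time $\tau_N$ it is $0$, and $\Clean_j$ has status $1$. By (R2), $\Clean_j$ keeps this status. So the control of $\Wipe_j$ stays false.
\end{enumerate}

Let $\tau$ be the first time at which $\Rec_j^{v_0}$ is non-zero. At that time $\Val_j^0$ and $\Ans_{j-1}^{v_0}$ have status $1$, so $\tau<\tau_W$ by Fact~2. By Fact~1, the induction hypothesis applies to $[t_0,\tau]$ with $x_j=0$. It gives $v_0=V_{j-1}(0,x)$ and $\tau\ge t_0+2^{j-1}$.

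Now put $\tau'=\max\{\tau_C,\tau_N-1\}$, so that $\tau<\tau'\le t_1$. At time $\tau_C$, all of $\Sigma_{j-1}$ has status $0$. At times $t$ with $\tau_C\le t<\tau_N$, both $\Val_j^0$ and $\Val_j^1$ have status $0$. Hence $\Go_{j-1}$, and with it all of $\Sigma_{j-1}$, still has status $0$ at time $\tau'$. By Facts~2 and~3, the induction hypothesis applies to $[\tau',t_1]$ with $x_j=1$. It gives $v_1=V_{j-1}(1,x)$ and $t_1\ge\tau'+2^{j-1}$.

Altogether, $v=V_j(x)$ and $t_1\ge t_0+2^j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
The game has polynomially many players and resources, and its coefficients have polynomially many bits. Consider $T$ joint $q$-moves from $S^0$ to a $\rho$-approximate equilibrium. By Lemmas~\ref{lem:stable} and~\ref{lem:answer}, all lines of some switch $\Ans_k^v$ are full in the last state, so that switch has status $1$. By Lemma~\ref{lem:run}, the statuses form a run. Lemma~\ref{lem:slow}, with $j=k$, $t_0=0$, and $t_1=T$, shows that $T\ge2^k$ and that any such $v$ is the value of the formula.
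\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}, \ref{thm:degree}, and~\ref{thm:q}]
Apply Theorem~\ref{thm:reduction} to formulas of size $O(k)$. Then $n$ is polynomial in $k$, so $2^k=2^{n^{\Omega(1)}}$. By Lemmas~\ref{lem:lines} and~\ref{lem:wlines}, this lower bound holds for $\rho<\lambda_d(q)$ in unweighted games, and for $q=1$ and $\rho<\phi_d^{\,d+1}$ in weighted games. Note that $\phi_1^2=\frac{3+\sqrt5}{2}$.

Theorem~\ref{thm:reduction} also gives {\sf PSPACE}-hardness. The four classes of Theorem~\ref{thm:main} have potentials, so following $\rho$-moves until none is left finds a reachable $\rho$-approximate equilibrium in polynomial space. This proves Theorem~\ref{thm:main}(b). Networks are treated in Appendix~\ref{app:network}.

For unweighted games, Theorem~\ref{thm:main}(a) follows from Lemmas~\ref{lem:upper} and~\ref{lem:stretch}(a). For weighted linear games, it is \cite[Algorithm 1 and Theorem 4.1]{CFGS15}. That algorithm starts from an arbitrary state, makes only best-response moves, and reaches a $(\frac{3+\sqrt5}{2}+O(\epsilon))$-approximate equilibrium in time polynomial in the size of the game and $1/\epsilon$.

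The lower bound and Lemma~\ref{lem:upper} give $\lambda_d\le\rho^*_d\le\theta_d$, and Lemma~\ref{lem:stretch} completes Theorem~\ref{thm:degree}.

For Theorem~\ref{thm:q}, take $d=1$ and $x=\lfloor q/2\rfloor+1$. Then $x\le q$, so $x^2<q(x+1)$, and
\[
\lambda_1(q)\ge q(x+1)-(x-1)^2=2q+\frac{q^2}{4}-\left(\frac q2-\left\lfloor\frac q2\right\rfloor\right)^2>q+\frac{q^2}{4}.\qedhere
\]
\end{proof}

\section{Discussion and open problems}\label{sec:open}

The algorithm of \cite{CFGS11} starts every player at the strategy that would be best for her in an otherwise empty game. For linear latencies, the threshold remains $2$ under this initialization. To see this, use the lines with $x=1$ and choose $\gamma\le1+\eta$, which is possible after $\delta$ has been fixed. Add $Y=\lceil C/\eta\rceil$ players who have a single strategy. Replace each constant latency $c$ in an off strategy by $cz/(Y+1)$, and let the new players use all these resources. No original player's cost changes. However, a player $u$ who is alone in the game now pays at most $(\gamma+3\eta)\sigma_u\le(1+4\eta)\sigma_u$ for being off. Add a private constant $5\eta\sigma_u$ to the on strategy of each non-head. Then off is the unique best strategy of every original player when she is alone. The only change in the analysis is that $1+2\eta$ becomes $1+7\eta$, and $\rho(1+7\eta)<\rho+\delta$ still holds.

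Several questions remain. We have not determined $\rho_d^*$ exactly for $d\ge4$. In the first open case, $66\le\rho_4^*\le111$. The gap arises because players who move out of turn can lower the cost of a player who has been left behind, and we do not know whether a scheduler can always exploit this. The case in which $\rho$ equals the threshold is also open, as is the question of whether $2^{n^{\Omega(1)}}$ can be improved to $2^{\Omega(n)}$. Our results concern reachable equilibria, and they do not determine the best factor for an algorithm that may ignore the dynamics. Finally, short improvement sequences also exist in cut games and other constraint satisfaction games \cite{CFG17}. It is natural to ask whether the factors obtained there are sharp too.

\appendix

\section{Proofs deferred from Sections \ref{sec:prelim} and \ref{sec:construction}}\label{app:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
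We follow the algorithm and the argument of \cite{CFGS11}. Fix $q>1$ and $p$ with $\max\{q,\theta_d(q)\}<p<\rho$, and write $\vartheta=\theta_d(q)$. Let $\ell_u$ be the least cost of $u$ when she is alone in the game.

First let each player in turn adopt a best response, unless she already plays one. Since $f_e(1)\le f_e(z)\le n^df_e(1)$ for $1\le z\le n$, a strategy that has ever been a best response of $u$ costs her at most $A\ell_u$ in every state, where $A=n^{2d}$. Players with $\ell_u=0$ pay nothing from now on and can be ignored.

Let $g$ be a sufficiently large constant multiple of $nA$. For $i\ge0$, put $b_i=g^{1-i}\max_u\ell_u$ and $B_i=\{u:b_{i+1}<\ell_u\le b_i\}$. In phase $i=0,1,\dots$, as long as some player of $B_i$ has a $p$-move or some player of $B_{i+1}$ has a $q$-move, let such a player best-respond. We skip the phases in which both blocks are empty, and at most $2n$ remain.

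For a set $F$ of players, let $\Phi_F$ be the potential of the game among $F$ in which all other players are held fixed. This game has degree $d$. If the players of $F$ are removed and reinserted one by one, in any order, then $\Phi_F$ is the sum of the costs they pay on arrival. In phase $i$, the potential $\Phi_{B_i\cup B_{i+1}}$ is at most $nAb_i$, and every move lowers it by at least $(q-1)b_{i+2}$. So the total number of moves is $O(n^2Ag^2)=O(n^{6d+4})$.

Let phase $i$ lead from $S$ to $S'$, and let $R$ be the set of players of $B_i$ who move in it. Put $F=R\cup B_{i+1}$, $X=\Phi_F(S)$, $X'=\Phi_F(S')$, and $Z=nAb_{i+1}$. Let $Y$ be the sum, over $u\in R$, of the cost of $u$ right after her last move. Inserting $R$ in the order of the last moves, followed by $B_{i+1}$, gives $X'\le Y+Z$. These last moves are $p$-moves, so
\[
X\ge X'+(p-1)Y\ge pX'-(p-1)Z .
\]
Let $S^*$ agree with $S'$ on $R$ and with $S$ elsewhere. Inserting $R$ first shows that $\Phi_F(S^*)\le X'+Z$. Inserting $B_{i+1}$ first shows that $\Phi_R(S^*)\le\Phi_F(S^*)$ and $X\le Z+\Phi_R(S)$. By the preceding phase, no player of $R$ has a $q$-move in $S$. Hence
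\[
X\le Z+\vartheta\,\Phi_R(S^*)\le Z+\vartheta(X'+Z).
\]
Since $p>\vartheta$, the two displayed inequalities give $X'\le X=O(Z)$.

Take $u\notin F$ and any strategy of $u$. A resource whose load is larger in $S$ than in $S'$ is used by $F$ in $S$. It contributes at least $f_e(n_e(S))$ to $X$, and would cost $u$ at most $f_e(n_e(S)+1)\le2^df_e(n_e(S))$. The same holds with the two states exchanged. So the phase changes the cost of this strategy for $u$ by at most $2^dX=O(nAb_{i+1})$.

A player $u\in B_t$ has no $p$-move at the end of phase $t$ and never moves again. The later phases together change the cost of each of her strategies by $O(nAb_{t+2})=O(nA/g)\ell_u$. This is at most $\epsilon\ell_u$ for any prescribed constant $\epsilon>0$, by the choice of $g$. Every strategy costs her at least $\ell_u$. So the final state is a $(p+(p+1)\epsilon)$-approximate equilibrium, which suffices for small $\epsilon$.
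\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stretch}]
Write $P_k(x)=\sum_{j=1}^xj^k$ and
\[
h_k(x,y)=y(x+1)^k-x^{k+1}+P_k(x).
\]
Let $U_d$ be the supremum of $h_k(x,y)/P_k(y)$ over the integers $0\le k\le d$, $x\ge0$, and $y\ge1$. Note that $h_k(x,0)\le0$, and that the ratio is at most $1$ if $k=0$ or $x=0$.

Let $S$ be a $q$-approximate equilibrium with loads $x_e$ and total cost $c$, and let $S^*$ have loads $y_e$. The equilibrium conditions give $c\le q\sum_ey_ef_e(x_e+1)$. Also $c\le(d+1)\Phi(S)$, since $P_k(x)\ge x^{k+1}/(k+1)$. Summing $h_k(x_e,y_e)\le U_dP_k(y_e)$ with the coefficients of the latency functions gives
\[
\Phi(S)\le U_d\Phi(S^*)+(1-1/q)c\le U_d\Phi(S^*)+(1-1/q)(d+1)\Phi(S).
\]
Letting $q\downarrow1$ yields $\theta_d\le U_d$.

\smallskip
(a) The inequality $h_1(x,y)\le2P_1(y)$ says that $xy\le x(x-1)/2+y^2$. This is clear for $x\le1$, and follows from $x(x-1)/2\ge x^2/4$ otherwise. For $k=2,3$, expanding the products shows that
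\[
x^3-P_2(x)\ge\tfrac16(4x-11)(x+1)^2
\qquad\text{and}\qquad
x^4-P_3(x)\ge\tfrac14(3x-11)(x+1)^3 .
\]
With $z=x+1$, we obtain in both cases
\[
h_k(x,y)\le z^k\left(y+k+\frac12-\frac{kz}{k+1}\right)\le\frac{(y+k+\frac12)^{k+1}}{k+1}.
\]
The last expression divided by $P_k(y)$ decreases in $y$. At $y=3$ this ratio is below $6$ for $k=2$ and below $20$ for $k=3$. For $y\le2$, the middle expression is negative unless $x\le6$. Evaluating these cases, the maxima of $h_2(x,1)$, $h_2(x,2)$, $h_3(x,1)$, and $h_3(x,2)$ are $6$, $19$, $20$, and $94$. The required bounds are $6$, $30$, $20$, and $180$.

\smallskip
(b) Let $d$ be large, and write $\phi=\phi_d$ and $\psi(z)=(1+1/z)^d-z$. Then $\psi(\phi)=0$, $\psi'\le-1$, and $d/\phi=(1+o(1))\ln\phi$. For $|z-\phi|\le1$, differentiation gives $\psi'(z)=-(1+o(1))\ln d$. By definition, $\lambda_d\ge x^d\psi(x)$ for every positive integer $x<\phi$. Taking $x=\lfloor\phi\rfloor-1$ gives $\lambda_d\ge(\phi-2)^d\ge\phi^{d-3}$.

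For $k,x\ge1$, the bound $P_k(x)\le x^k+x^{k+1}/(k+1)$ gives
\begin{equation}\label{eq:h}
h_k(x,y)\le x^k\left(y(1+1/x)^k+1-\frac{kx}{k+1}\right).
\end{equation}
Suppose that $y\ge2$. If $x+1\le0.9y\phi$, then
\[
\frac{h_k(x,y)}{P_k(y)}\le(k+1)\left(\frac{x+1}{y}\right)^k\le(d+1)(0.9\phi)^d\le\phi^{d-3}.
\]
Otherwise $x\ge0.85y\phi\ge1.7\phi$. Then $(1+1/x)^k\le\phi^{0.6}$, and the right side of \eqref{eq:h} is negative.

Suppose that $y=1$. The right side of \eqref{eq:h} is negative if $x>8k$, and is at most $x^k(\psi(x)+9)$ otherwise. Therefore
\begin{equation}\label{eq:U}
U_d\le\max\Big\{\phi^{d-3},\ \max_{x=1,2,\dots}x^d(\psi(x)+9)\Big\}.
\end{equation}
Only $x\le\phi+1$ can contribute, so $U_d\le10(\phi+2)^d\le10\phi^d(1+1/\phi)^{2d}=10\phi^{d+2}$.

\smallskip
(c) Fix a small $\xi>0$, and suppose that the fractional part of $\phi$ lies in $[\xi,1-\xi]$. For large $d$, the estimate of $\psi'$ shows that only integers $x<\phi$ contribute to \eqref{eq:U}. For these, $\psi(x)\ge(1-o(1))\xi\ln d$. Hence $U_d\le(1+o(1))\lambda_d$ along such degrees.

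Now $d=D(\phi_d)$, where $D(z)=\ln z/\ln(1+1/z)$ and $D'(z)=(1+o(1))\ln z$. So $(1+o(1))\ln x$ degrees have $\lfloor\phi_d\rfloor=x$, and only a fraction $2\xi+o(1)$ of them violate the assumption on the fractional part. The degrees with $\lambda_d<(1-\epsilon)\theta_d$ thus have upper density at most $2\xi$, for every small $\xi>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wlines}]
Since $\phi_d^{\,d+1}=(1+\phi_d)^d$, there is a rational $\omega\in(1,\phi_d)$ such that $B=(1+\omega)^d$ exceeds $\rho$. We also have $B>\omega^{d+1}$. Choose a rational $\delta\in(0,1]$ such that $B-3\delta\ge\rho$ and $\kappa=(B-\delta)/\omega^{d+1}>1$. Choose an integer $L$ with $\delta\kappa^L\ge2(2\omega)^{d+1}$, and let $J=\lceil\omega^{L+1}\rceil\le2\omega^{L+1}$.

The line consists of one head of weight $\omega^{L+1}$, followed by $1+\lceil\log_2G\rceil$ stages. A stage has $L$ \emph{chain players} of weights $\omega^L,\dots,\omega$, followed by $J$ \emph{unit players} of weight $1$. The first chain player is blocked by all unit players of the previous stage or, in the first stage, by the head. Each other chain player is blocked by her predecessor. Each unit player is blocked by the last chain player of her stage. Resource $r_i$ has latency $\sigma_i(z/w_i)^d$. The blockers of $i$ have total weight at least $\omega w_i$, so $\beta_i\ge B\sigma_i$.

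In stage $t=0,1,\dots$, the $j$-th chain player has scale $2^t(\kappa\omega)^{j-1}$. The unit players have scale
\[
\sigma=2^t(\kappa\omega)^L/J\ge2^{t+1}(2\omega)^d/\delta .
\]
A chain player $i$ is the only blocker on each resource of her off strategy. When everybody is off she pays exactly $\kappa\omega^{d+1}\sigma_i=(B-\delta)\sigma_i$, and she never pays less while she is off.

Give each unit player a private constant $(B-2\delta)\sigma$ in her off strategy. When everybody is off, the resource she blocks, if there is one, adds $2^{t+1}(J/\omega^L)^d\le\delta\sigma$. So she pays at most $(B-\delta)\sigma$ in that state, and at least $(B-2\delta)\sigma$ whenever she is off. This proves (L1). Since $L$ and $J$ are constants and the scales double from one stage to the next, (L2) and (L3) hold as well.
\end{proof}

\section{Proof of Theorem \ref{thm:main} for networks}\label{app:network}

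Take the unweighted game for $d=q=1$ and $\rho<2$. Its lines have $x=1$, so each player $u$ other than a tail blocks only her successor $u^+$. Rank the $M$ groups by non-decreasing scale, breaking ties arbitrarily.

\paragraph{The network.}
For each group and each of the two positions, create a directed path, called a \emph{lane}. It contains one edge for every resource that watches the group in that position. Each of these edges is preceded by a \emph{toll edge} of constant latency $\sigma/2^m$, where $\sigma$ is the scale of the group. A lane with no resources is a single vertex. Every other resource becomes an edge with its own two endpoints. Give each player a new source and a new sink. Add \emph{connectors} of latency zero so that player $u$ has the following two \emph{canonical} paths, omitting any items that do not exist for her.
\begin{itemize}
\item On: her source, $r_u$, the whole on-lane of her group, the guard and control resources that she owns in increasing order of their informants' rank, her private on-resource, and her sink.
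\item Off: her source, the whole off-lane of her group, $r_{u^+}$, her feedback resource, her private off-resources, and her sink.
\end{itemize}
When everybody uses a canonical path, the costs are those of the original game, plus tolls of at most $n\sigma_u/2^m$ for player $u$. We count these tolls as part of what she pays as an informant. Claim~\ref{cl:costs}(i) still holds for large $m$, so the analysis applies unchanged to the game on canonical paths.

\paragraph{Excluding other paths.}
Give each lane the rank of its group, and give $r_v$ the rank of the group of $v$. Every connector between two ranked pieces strictly increases the rank, except for those from an edge $r_v$ to the start of the on-lane of the group of $v$. Private resources lead only to sinks. Hence the network is acyclic. Moreover, a path from the source of $u$ starts at the rank of her group. If it reaches the end of one of the two lanes of her group, it has never left that rank, and so it agrees with a canonical path up to that point.

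Consider a path from the source of $u$ to her sink that avoids the toll edges preceding the resources she owns. Trace it backwards from the sink. Each of her private resources can be entered only through her own connector. The same is true of each resource she owns, since its toll edge is excluded. The edge $r_{u^+}$ can be entered only through her connector or from the source of $u^+$, which has no incoming edge. So the path follows a canonical path back to the end of a lane of her group. By the previous paragraph, it is canonical.

Every non-canonical path of $u$ therefore pays the toll of a group that she watches. That group has scale at least $\Gamma\sigma_u/\Lambda$, so the toll is at least $2^m\sigma_u/\Lambda$. In every state, a canonical path costs her at most $\sigma_u$ times a polynomial in $m$. For large $m$, no improvement move or joint move takes a player from a canonical path to a non-canonical one. Every sequence of moves from $S^0$ is thus a sequence in the game on canonical paths. If it ends at a $\rho$-approximate equilibrium of the network game, then it ends at one of that restricted game too. Both conclusions of Theorem~\ref{thm:reduction} follow. \qed

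\end{document}
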